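# CAT: Near-Optimal Modular Mixture Modeling and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture estimator is *modular* if it accesses the component family only through routines for single components. We determine the cost of modular estimation for exponential families, up to logarithmic factors in the exponent. With $D$ sufficient statistics and $D\le k\le 2^D$ components, this cost is $\exp(\widetilde\Theta(\sqrt{D\log k}))$. The upper bound also holds for smaller $k$ and is attained by a new estimator, CAT (Cover And Thin), which needs no separation, identifiability, or smoothness assumptions. The lower bound is unconditional, and even two components require $\exp(\Omega(D^{1/6}))$ operations. If injective one-way functions exist, two-component mixtures remain intractable for an explicit family in which every single member can be sampled and fitted in polynomial time.

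## 1 Introduction

Many algorithms for mixture modeling are built from a routine that fits one component. Expectation maximization (EM) calls such a routine on reweighted data (Dempster et al., 1977). The estimator of Ashtiani et al. (2018) and its generalization PMODE (Vandermeulen, 2025) call it on the blocks of a partition. This design is attractive because a new component family requires only a new routine.

Its guarantees are less satisfactory. Partition-based estimators are sample-efficient in great generality, but they enumerate exponentially many partitions. EM and hill climbing are fast, but they can stop at poor local optima. Vandermeulen (2025) singles out this gap between theory and computation as a central problem. Put as a question: *if one component is easy to fit, how hard is it to fit a mixture?*

For arbitrary classes the answer is discouraging, since mixing a parity distribution with its complement gives the noisy parity problem (Kearns et al., 1994). Exponential families are a much more promising setting. Fitting one component is a convex problem, the fit depends on the data only through an average, and the best-studied examples admit polynomial-time algorithms for every fixed number of components.

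We show that the answer for exponential families lies strictly between polynomial time and exhaustive search. First, we introduce CAT, which learns a $k$-component mixture from any family with $D$ bounded statistics using $\exp(\widetilde O(\sqrt{D\log k}))$ single-component calls. One version needs only $\widetilde O(kD/\varepsilon^2)$ observations. A second version also attains this bound in running time when the log-densities have size $\widetilde O(D)$. We know of no earlier general method that avoids a cost of $e^{\Omega(D)}$, even for $k=2$.

Second, we prove that this exponent is optimal for $k\ge D$, and that no modular method has polynomial cost for $k=2$. The lower bound covers EM and PMODE with any initialization or search heuristic, and it allows improper outputs. Finally, under a standard cryptographic assumption, the obstruction persists when the estimator is given the code of the single-component routines.

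## 2 Background and Theoretical Method

Let $\mu$ be a probability measure on a space $\mathcal X$, let $M\ge1$, and let $T:\mathcal X\to[-M,M]^D$ be a statistic. For $\theta\in\Theta=[-M,M]^D$, let $P_\theta$ have $\mu$-density
$$f_\theta(x)=\exp\big(\langle\theta,T(x)\rangle-A(\theta)\big),\qquad A(\theta)=\log\int e^{\langle\theta,T\rangle}d\mu .$$
We observe i.i.d. data from $p=\sum_{j=1}^k w_jf_{\theta_j}$, with arbitrary weights and arbitrary $\theta_j\in\Theta$. Error is measured in total variation, $\mathrm{TV}$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_1$ for the norm of $L^1(\mu)$.

A *modular estimator* knows $T$, $M$, $k$, and the desired accuracy. It accesses $\mu$ through an oracle that takes $\theta\in\Theta$ and returns a draw from $P_\theta$. It outputs a *generator*: a randomized program that may call the oracle, receives no further data, and returns one point. The law of that point is the estimate $\hat p$. Any mixture of fitted components is such an estimate.

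The *query cost* is the number of observations plus the number of oracle calls, including those in one run of the generator. For running time, we count a real arithmetic operation, an evaluation of $T$, and an oracle call as one step each.

This oracle supplies the other usual single-component routines. If $U$ is uniform on $[0,1]$ and $X\sim P_{U\theta}$, then
$$A(\theta)=\mathbb E\langle\theta,T(X)\rangle. \tag{1}$$
Hence $\log f_\theta$ can be evaluated to tolerance $\tau$ at cost $\mathrm{poly}(DM/\tau)$. Since $\nabla A(\theta)=\mathbb E_\theta T$, projected stochastic gradient ascent maximizes any weighted average log-likelihood to tolerance $\tau$ at a similar cost. In particular, one component is learnable in polynomial time.

CAT first builds a large sum of family members that lies above $p$ on most of its mass. It then removes the excess by rejection sampling. For $0<\varepsilon\le1/3$, put $\kappa=\log(4k/\varepsilon)$, assume $\kappa\le D$, and set
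$$s=\big\lceil\sqrt{D/\kappa}\,\big\rceil,\qquad t=\frac{2D\log(4D^2M^2)}{s},\qquad n_1=\lceil sk/\varepsilon\rceil .$$

> **Algorithm 1: Cover And Thin (CAT)**
>
> 1. Draw $n_1$ observations. Enumerate all sequences $S$ of fewer than $s$ pairs $(x,y)$, where $x$ is an observation and $y$ is an integer with $|y|\le2DM^2+1$.
> 2. For each $S$, draw $\lceil16\kappa e^t\rceil$ independent parameters, approximately, from the density $\pi_S$ on $\Theta$ proportional to
> $$W_S(\theta)=\prod_{(x,y)\in S}\min\{1,e^{-y}f_\theta(x)\}.$$
> 3. Let $\vartheta_1,\dots,\vartheta_N$ be all the parameters drawn. Using estimates $\hat A_i$ of $A(\vartheta_i)$, form the *cover* $F=\sum_{i=1}^N\exp(\langle\vartheta_i,T\rangle-\hat A_i)$.
> 4. Use fresh data to choose a function $h$ with $0\le h\le F$ that approximates $p$.
> 5. Return this generator: choose $i\in[N]$ uniformly, draw $X\sim P_{\vartheta_i}$, and accept with probability $h(X)/F(X)$. After $\lceil2N\log(1/\varepsilon)\rceil$ rejections, return the last draw.

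Sections 2.3 and 2.4 give two implementations of line 4. All proofs are in Appendix A.

### 2.1 Related Work

Ashtiani et al. (2018) show that mixtures from any learnable class are learnable. Vandermeulen (2025) extends their approach to heterogeneous components and other losses. Both guarantees require exhaustive search. Jin et al. (2016) show that EM can fail even for spherical Gaussians.

For fixed $k$, polynomial-time algorithms are known for product distributions (Feldman et al., 2008) and Gaussians (Moitra and Valiant, 2010; Belkin and Sinha, 2010). A recent preprint learns Gaussian mixtures improperly by positive semidefinite density fitting (arXiv:2612.38154). These algorithms use the structure of their particular families, and Section 3 shows that some such structure is necessary. For other recent work on mixtures of exponential families, see Sood and Shah (2026).

Several ingredients of CAT are classical. The cover uses a volume argument of the kind found in mistake-bound learning and universal portfolios (Littlestone, 1988; Blum and Kalai, 1999). Our second thinning method combines noise-contrastive estimation (Gutmann and Hyvärinen, 2010) with the prediction-dependent tests of multicalibration (Hébert-Johnson et al., 2018). Its analysis uses square-root-degree approximation of the exponential (see Sachdeva and Vishnoi, 2014). Diakonikolas et al. (2025) balance guessed examples against polynomial degree when learning disjunctions.

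### 2.2 Relationship to PMODE

PMODE guesses enough labels to estimate every component *accurately*. In general this takes at least order $D$ labeled points per component, so the search has size $e^{\Omega(D)}$.

CAT guesses about $\sqrt D$ points, far too few for an accurate fit. They are nevertheless enough to *dominate* a component by a function of total mass $\exp(\widetilde O(\sqrt D))$. Indeed, a point that is poorly covered shrinks the volume of plausible parameters by a factor $e^{-t}$, and this can happen only $\widetilde O(D/t)$ times. Balancing the $e^t$ draws against the $\widetilde O(D/t)$ guesses produces the square root.

### 2.3 Scheffé-CAT

The first version chooses $h$ by minimum-distance selection (Devroye and Lugosi, 2001). The candidates are the functions $\min\{F,\sum_{j\le k}e^{\langle\theta'_j,T\rangle+\beta_j}\}$ with parameters on a grid. One pool of draws from the cover suffices to integrate all of them.

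**Theorem 2.1.** *For every exponential family and mixture as above, Scheffé-CAT satisfies $\mathbb E\,\mathrm{TV}(p,\hat p)=O(\varepsilon)$. It uses*
$$O\Big(\frac{kD}{\varepsilon^2}\log\frac{2DM}{\varepsilon}\Big)\ \text{observations and has query cost}\ \exp\Big(O\big(\sqrt{D\kappa}\,\log(2DM)\big)\Big).$$
*The implied constants are absolute.*

This theorem controls access to the data and the family. The selection step still searches a large grid.

### 2.4 Logistic-CAT

The second version also controls running time. Suppose we know $B\ge1$ such that $|\log f_{\theta_j}|\le B$ on the support of $\mu$ for each true component. For a function $\ell:\mathcal X\to[-B,B]$, write $G=e^\ell$ and consider the logistic loss for distinguishing the data from the cover:
$$\mathcal L(\ell)=\int\Big[p\log\Big(1+\frac FG\Big)+F\log\Big(1+\frac GF\Big)\Big]d\mu. \tag{2}$$
Starting at $\ell=0$, Logistic-CAT repeatedly adds a small multiple of a monomial in $T$ and *the current function $\ell$*, then clips to $[-B,B]$. It stops when no monomial of the prescribed degree appreciably decreases the loss, and sets $h=\min\{F,G\}$. We prove that every such stopping point is accurate.

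**Theorem 2.2.** *Logistic-CAT satisfies $\mathbb E\,\mathrm{TV}(p,\hat p)=O(\varepsilon)$. Its query cost, its running time, and the running time of its generator are at most*
$$\exp\Big(O\big(\sqrt{(D+B)\kappa}\,\log(2DM)\big)\Big).$$

For example, if statistics and parameters lie in $[-1,1]^D$, we may take $B=2D$. Mixtures of polynomially many components are then learned to inverse-polynomial error in time $\exp(\widetilde O(\sqrt D))$, whatever the base measure.

## 3 The Limits of Modular Mixture Modeling

We now show that the square root in these theorems cannot be improved in general.

### 3.1 Background and Related Work

The hardness results of Diakonikolas et al. (2017) and Bruna et al. (2021) for Gaussian mixtures require a growing number of components. Our results also apply to two.

Our construction hides a few directions in a convex function that otherwise looks like a barrier around a ball. This idea comes from oracle lower bounds in convex geometry (Bárány and Füredi, 1987; Brieden et al., 2001). The additional difficulty here is that the function must be a log-partition function, and its hidden components must mix to a distribution that reveals almost nothing about them. We also use unpredictable tags, following Kearns et al. (1994).

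### 3.2 Unconditional Lower Bounds

**Theorem 3.1.** *There is an absolute constant $c>0$ such that the following holds for all large $D$, with $M=D^3$ and $B=O(D\log D)$. Let*
$$q=\begin{cases}\exp\big(c\sqrt{D\log k}\big),& D\le k\le2^D,\\ \exp\big(cD^{1/6}\big),&k=2.\end{cases}$$
*For every modular estimator of query cost at most $q$, there are an exponential family and a mixture $p$ of at most $k$ of its members such that $\mathbb E\,\mathrm{TV}(p,\hat p)\ge0.99$. For $k=2$ the weights are equal.*

*This holds even if $\mu$ is uniform on a finite set whose membership can be queried at unit cost.*

The estimator's computation is unrestricted. Membership queries let it evaluate unnormalized probability mass functions exactly. By Section 2, the conclusion also holds, with a smaller $c$, when weighted maximum likelihood and log-partition evaluations to tolerance $1/q$ have unit cost.

Consequently, for $D\le k\le2^D$, $M=D^3$, and a fixed small error, the optimal worst-case query cost lies between
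$$\exp\big(c\sqrt{D\log k}\big)\quad\text{and}\quad\exp\big(C\sqrt{D\log k}\,\log D\big).$$
For $B$ of order $D\log D$, Theorem 2.2 gives the same characterization of running time, with $\log^{3/2}D$ in place of $\log D$.

### 3.3 Hardness with an Explicit Sampler

An oracle bound leaves open whether an estimator could benefit from inspecting the routines it calls. The next result excludes this in general.

**Theorem 3.2.** *Assume that injective one-way functions exist. There is a polynomial-time randomized procedure that, on input $1^t$, outputs a string $\mathsf{pk}$ determining an exponential family with $D,M=\mathrm{poly}(t)$ and an equal-weight mixture $p$ of two of its members, such that:*

1. *A single polynomial-time algorithm, given $\mathsf{pk}$ and any $\theta\in\Theta$, samples from $P_\theta$ with total variation error $O(e^{-t})$.*
2. *No polynomial-time algorithm, given $\mathsf{pk}$ and samples from $p$, outputs with non-negligible probability a sampling circuit whose law is within total variation $1/2$ of $p$.*

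By the first property, sampling, normalization, maximum likelihood, and single-component learning all take polynomial time at any inverse-polynomial accuracy.

### 3.4 Discussion

Exhaustive search is unnecessary for modular mixture modeling in exponential families, but no search heuristic can make the approach polynomial-time in general. Polynomial-time guarantees for PMODE or EM must therefore use more than the tractability of their components.

Three questions remain open. For fixed $k$, we locate the optimal power of $D$ in the exponent only between $1/6$ and $1/2$. We do not know whether one estimator can attain both the sample size of Theorem 2.1 and the running time of Theorem 2.2. Finally, CAT is improper, and returning a mixture of exactly $k$ family members may cost more.

## References

- D. Applegate and R. Kannan. Sampling and integration of near log-concave functions. *STOC*, 1991.
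- H. Ashtiani, S. Ben-David, and A. Mehrabian. Sample-efficient learning of mixtures. *AAAI*, 2018.
- I. Bárány and Z. Füredi. Computing the volume is difficult. *Discrete Comput. Geom.*, 1987.
- M. Belkin and K. Sinha. Polynomial learning of distribution families. *FOCS*, 2010.
- A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 1999.
- A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 2001.
- J. Bruna, O. Regev, M. J. Song, and Y. Tang. Continuous LWE. *STOC*, 2021.
- A. Dempster, N. Laird, and D. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *JRSS B*, 1977.
- L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- I. Diakonikolas, D. Kane, and L. Ren. Faster algorithms for agnostically learning disjunctions and their implications. *COLT*, 2025.
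- I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- J. Feldman, R. O'Donnell, and R. Servedio. Learning mixtures of product distributions over discrete domains. *SIAM J. Comput.*, 2008.
- A. Frieze, R. Kannan, and N. Polson. Sampling from log-concave distributions. *Ann. Appl. Probab.*, 1994.
- O. Goldreich. *Foundations of Cryptography, Volume 1*. Cambridge, 2001.
- V. Guruswami and M. Sudan. List decoding algorithms for certain concatenated codes. *STOC*, 2000.
- M. Gutmann and A. Hyvärinen. Noise-contrastive estimation. *AISTATS*, 2010.
- Ú. Hébert-Johnson, M. Kim, O. Reingold, and G. Rothblum. Multicalibration. *ICML*, 2018.
- C. Jin, Y. Zhang, S. Balakrishnan, M. Wainwright, and M. Jordan. Local maxima in the likelihood of Gaussian mixture models. *NeurIPS*, 2016.
- M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, and L. Sellie. On the learnability of discrete distributions. *STOC*, 1994.
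- *Learning Gaussian mixture models using PSD density fitting*. arXiv:2612.38154, 2026.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- A. Moitra and G. Valiant. Settling the polynomial learnability of mixtures of Gaussians. *FOCS*, 2010.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge, 2014.
- S. Sachdeva and N. Vishnoi. Faster algorithms via approximation theory. *Found. Trends Theor. Comput. Sci.*, 2014.
- M. Sood and D. Shah. Learning mixtures of exponential family. arXiv:2611.15698, 2026.
- R. A. Vandermeulen. PMODE: Theoretically grounded and modular mixture modeling. arXiv:2508.21396, 2025.

## A Proofs

We repeatedly use the following consequence of the triangle inequality. For nonzero finite measures $\alpha,\beta$ with normalizations $\bar\alpha,\bar\beta$,
$$\mathrm{TV}(\bar\alpha,\bar\beta)\le\frac{|\alpha-\beta|(\mathcal X)}{\alpha(\mathcal X)}. \tag{3}$$

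### A.1 Proof of Theorem 2.1

We begin with a standard sampling result, followed by the lemma on which both versions of CAT rest.

**Lemma A.1** (Applegate and Kannan, 1991; Frieze et al., 1994). *If $V:\Theta\to\mathbb R$ is concave and $L$-Lipschitz, a Metropolis walk samples from the density proportional to $e^V$, within total variation $\delta$, in $\mathrm{poly}(D,M,L,1/\delta)$ steps.*

Evaluating $V$ to tolerance $\delta'$ changes each acceptance probability by $O(\delta')$. By coupling, sufficiently accurate estimates from (1) may therefore replace exact values at polynomial cost.

**Lemma A.2** (Cover). *Lines 1–3 of Algorithm 1 produce $N\le\exp(O(\sqrt{D\kappa}\log(2DM)))$ parameters. For any $\tau\le\varepsilon/N$, they can be implemented in time $\mathrm{poly}(N/\tau)$ so that $\max_i|\hat A_i-A(\vartheta_i)|\le\tau$ with probability at least $1-\varepsilon$, and*
$$\mathbb E\int(p-F)_+\,d\mu\le3\varepsilon .$$

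*Proof.* **Step 1: Enumerating and sampling.** There are at most $(n_1(4DM^2+3)+1)^s$ sequences. Since $s\le2\sqrt{D/\kappa}$ and $\log n_1\le\kappa+\log(2D)$, the bound on $N$ follows. Also $N\ge e^t\ge\max\{DM,k/\varepsilon\}$.

The function $\theta\mapsto\log f_\theta(x)$ is concave, is bounded in absolute value by $2DM^2$, and is $2DM$-Lipschitz in the sup norm. Thus $\log W_S$ is concave and $2DMs$-Lipschitz in that norm. We sample each $\pi_S$ within total variation $e^{-t}/2$ using Lemma A.1. We obtain the $\hat A_i$ from (1) and Hoeffding's inequality.

**Step 2: There are few surprises.** Fix $j$ and put $y(x)=\lfloor\log f_{\theta_j}(x)\rfloor$. Call $x$ *surprising* for $S$ if
$$\int\min\{1,e^{-y(x)}f_\theta(x)\}\,d\pi_S(\theta)<e^{-t}.$$
For the analysis, start with the empty sequence, scan the $n_1$ observations, and append $(x,y(x))$ whenever $x$ is surprising. Each addition multiplies the average of $W_S$ over $\Theta$ by less than $e^{-t}$.

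On the other hand, $W_S(\theta_j)=1$ throughout. If $|S|\le s$, then $W_S\ge1/e$ within sup-norm distance $1/(2DMs)$ of $\theta_j$. Its average is therefore at least $e^{-1}(4DM^2s)^{-D}$, which exceeds $e^{-ts}$. So the sequence never reaches length $s$.

Let $\sigma_i$ be the $p$-probability of a surprise for the sequence held before observation $i$. Then $\sum_i\mathbb E\sigma_i$ is the expected number of additions, so $\mathbb E\min_i\sigma_i\le s/n_1\le\varepsilon/k$. The algorithm enumerates a sequence $S_j$ attaining this minimum.

**Step 3: Unsurprising points are covered.** Fix $x$ that is not surprising for $S_j$. Sum $\min\{1,e^{-y(x)}f_\vartheta(x)\}$ over the parameters $\vartheta$ drawn for $S_j$. The sum has mean at least $8\kappa$, so by Chernoff's inequality it is at least $4$ with probability at least $1-e^{-\kappa}$. If the $\hat A_i$ are also accurate, then
$$F(x)\ge4e^{y(x)-\tau}\ge4e^{-4/3}f_{\theta_j}(x)\ge f_{\theta_j}(x).$$
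Since $p\le\max_jf_{\theta_j}$, a union bound gives
$$\mathbb E\int(p-F)_+\,d\mu\le\mathbb E\Pr_{X\sim p}\big(p(X)>F(X)\big)\le\varepsilon+k(\varepsilon/k+e^{-\kappa})\le3\varepsilon.\qquad\square$$

From now on we work on the event that the $\hat A_i$ are accurate. Its complement adds at most $\varepsilon$ to the expected error. On this event,
$$\Big\|F-\sum_if_{\vartheta_i}\Big\|_1\le2N\tau,\qquad\int F\,d\mu\le2N. \tag{4}$$
Thus, for $|\phi|\le1$ and $X\sim N^{-1}\sum_iP_{\vartheta_i}$, the variable $N\phi(X)$ estimates $\int\phi F\,d\mu$ with bias at most $2N\tau$.

One trial of the generator has accepted sub-density $h'/N$, where $\|h'-h\|_1\le2\varepsilon$ by (4). If $\|h'-p\|_1\le1/2$, each trial accepts with probability at least $1/(2N)$, and (3) gives
$$\mathrm{TV}(p,\hat p)\le2\|h-p\|_1+5\varepsilon. \tag{5}$$
If $\|h'-p\|_1>1/2$, then (5) holds trivially.

*Proof of Theorem 2.1.* **Step 1: Enumerating candidates.** Take $\tau=\varepsilon/N$. Let each $\theta'_j$ range over a grid in $\Theta$ of mesh $\varepsilon/(DM)$. Let each $\beta_j$ range over a grid of mesh $\varepsilon$ in $[-DM^2-\kappa,DM^2]$, together with $-\infty$. The resulting collection $\mathcal H$ of candidates from Section 2.3 has $\log|\mathcal H|=O(kD\log(2DM/\varepsilon))$.

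**Step 2: One candidate is close.** Discard components of weight below $\varepsilon/k$, and round $(\theta_j,\log w_j-A(\theta_j))$ for the others. This gives $h^*\in\mathcal H$ with
$$\|h^*-p\|_1\le O(\varepsilon)+\int(p-F)_+\,d\mu .$$

**Step 3: Selecting a candidate.** Consider the sets $E=\{h_1>h_2\}$ for $h_1,h_2\in\mathcal H$. By Hoeffding's inequality, $n_2=O(\varepsilon^{-2}\log(|\mathcal H|/\varepsilon))$ observations estimate every $\int_Ep\,d\mu$ within $\varepsilon$. Taking $\phi=\mathbf 1_Eh/F$, a common pool of $O(N^2n_2)$ oracle draws estimates every $\int_Eh\,d\mu$ within $3\varepsilon$. Both statements hold with probability at least $1-\varepsilon$.

Choose $h$ to minimize the largest estimated discrepancy from $p$ over these sets. Then
$$\Big|\int_E(h-h^*)\,d\mu\Big|\le2\|h^*-p\|_1+O(\varepsilon)$$
for each $E$. Applying this to $\{h>h^*\}$ and $\{h^*>h\}$ gives $\|h-p\|_1\le5\|h^*-p\|_1+O(\varepsilon)$. Lemma A.2 and (5) finish the proof. $\square$

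### A.2 Proof of Theorem 2.2

We need an approximation of the exponential that remains controlled to the right of its approximation interval.

**Lemma A.3.** *Let $0<\eta<1$ and $\lambda\ge\log(4/\eta)$, and put $r=2\sqrt{\lambda\log(4/\eta)}$. There is a polynomial $u$ of degree at most $r$ with*
$$\min\{e^z,2\}-\eta\le u(z)\le e^z+\eta\qquad\text{for all }z\ge\log2-2\lambda .$$
*It is a nonnegative combination, with total weight at most $2$, of Chebyshev polynomials in $x=1+(z-\log2)/\lambda$.*

*Proof.* Let $C_i$ be the $i$th Chebyshev polynomial, and let $J$ be the difference of two independent Poisson variables of mean $\lambda/2$. For complex $\xi$ we have $\mathbb Ee^{\xi J}=e^{\lambda(\cosh\xi-1)}$ and $C_i(\cosh\xi)=\cosh(i\xi)$. Hence $e^z=2\,\mathbb EC_{|J|}(x)$. Define
$$u(z)=2\,\mathbb E\big[C_{|J|}(x)\mathbf 1\{|J|\le r\}\big].$$
Chernoff's bound with $\xi=r/(2\lambda)\le1$ gives $2\Pr(|J|>r)\le4e^{-r^2/(4\lambda)}=\eta$. For $|x|\le1$ we have $|C_i(x)|\le1$, so $|u(z)-e^z|\le\eta$. For $x>1$ we have $C_i(x)\ge1$, so $2-\eta\le u(z)\le e^z$. $\square$

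*Proof of Theorem 2.2.* Set
$$\eta=\varepsilon/k,\quad\lambda=2B+\kappa,\quad r=2\sqrt{\lambda\kappa},\quad\gamma=\frac{\varepsilon^2}{3k(11DM^2)^r},\quad\tau=\frac{\gamma}{16N}.$$
A *test* is a monomial of degree at most $r$ in $T_1/M,\dots,T_D/M,\ell/B$. There are at most $(D+2)^r$ tests, each bounded by $1$ in absolute value.

**Step 1: The descent terminates.** For a function $\phi$, define
$$\Gamma(\phi)=\int\frac{F(p-G)}{F+G}\,\phi\,d\mu=\mathbb E_p\frac{F\phi}{F+G}-\int\frac{G\phi}{F+G}\,F\,d\mu .$$
In each round, use fresh observations and oracle draws to estimate $\Gamma$ within $\gamma/4$ on all tests. This is possible by (4) and Hoeffding's inequality. If some estimate has magnitude at least $3\gamma/4$, add $\pm\gamma\phi/(2N)$ to $\ell$, with the sign of that estimate, and clip to $[-B,B]$. Otherwise stop.

The derivative of (2) in direction $\phi$ is $-\Gamma(\phi)$. Its second derivative is at most $\frac14\int(p+F)\,d\mu\le3N/4$. An update therefore decreases the loss by at least
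$$\frac{\gamma^2}{4N}-\frac{3\gamma^2}{32N}\ge\frac{\gamma^2}{8N}.$$
Clipping cannot increase the loss, because its integrand is convex in $\ell(x)$ with minimum at $\log p(x)\in[-B,B]$.

The loss is nonnegative. Jensen's inequality and $p\le e^B$ give $\mathcal L(0)\le B+\log(3N)+1$. There are thus at most $8N(B+\log(3N)+1)/\gamma^2$ updates, and we impose this as a limit. We choose the sample sizes so that all estimates are accurate with probability at least $1-\varepsilon$. On this event the final $\ell$ satisfies
$$|\Gamma(\phi)|\le\gamma\quad\text{for every test }\phi. \tag{6}$$
We evaluate $\ell(x)$ by replaying the updates. The total time is polynomial in $N$, $B$, and $1/\gamma$, which gives the stated bound.

**Step 2: One polynomial witnesses any error.** Put $z_j=\log(w_jf_{\theta_j})-\ell$ and $\rho=p/G=\sum_je^{z_j}$. Call $j$ *heavy* if $w_j\ge\eta e^{-2B}$. For heavy $j$ we have $z_j\ge-4B+\log\eta\ge\log2-2\lambda$. For the other $j$ we have $e^{z_j}\le\eta$. By Lemma A.3, the function $\Psi=\sum_{j\text{ heavy}}u(z_j)$ satisfies
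$$\min\{\rho,2\}-\varepsilon\le\Psi\le\rho+\varepsilon .$$
Considering $\rho\le1$ and $\rho>1$ separately, we obtain
$$(\rho-1)(\Psi-1)\ge|\rho-1|\big(\min\{|\rho-1|,1\}-\varepsilon\big)\ge\varepsilon|\rho-1|-\varepsilon^2. \tag{7}$$

For heavy $j$, the function $1+(z_j-\log2)/\lambda$ is affine in $(T/M,\ell/B)$, and its absolute coefficients sum to at most $5DM^2$. By the recurrence $C_{i+1}=2xC_i-C_{i-1}$, the function $\Psi-1$ is a combination of tests whose absolute coefficients sum to at most $3k(11DM^2)^r$. Hence (6) gives $|\Gamma(\Psi-1)|\le\varepsilon^2$.

**Step 3: Bounding the error.** Let $d\nu=FG(F+G)^{-1}d\mu$, so that $\Gamma(\phi)=\int(\rho-1)\phi\,d\nu$. The constant test gives $\nu(\mathcal X)\le\int\rho\,d\nu+\gamma\le2$. Integrating (7) now yields
$$\int\frac{F|p-G|}{F+G}\,d\mu=\int|\rho-1|\,d\nu\le3\varepsilon .$$
We also have the pointwise inequality
$$|\min\{F,G\}-\min\{F,p\}|\le\frac{3F|p-G|}{F+G}.$$
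It is immediate if $G\le2F$. If $G>2F$ and $p\ge F$, its left side is zero. If $G>2F$ and $p<F$, its right side is at least $F$.

Therefore $\|h-p\|_1\le9\varepsilon+\int(p-F)_+\,d\mu$. Lemma A.2 and (5) finish the proof. $\square$

### A.3 Proof of Theorem 3.1

We reset the notation for the remaining proofs. Let $g$ be uniform on $\{\pm1\}^d$, where $d\le D$, and let $\varphi:\{\pm1\}^d\to\mathbb R^D$ satisfy $|\varphi|\le2\sqrt D$. Take a large integer $t\le D$ and a number $a\in[1/D,\sqrt D]$, and put
$$b=\lceil10D\log D\rceil,\qquad R=b/a\le D^3 .$$
The *secret* is a random tuple $\theta_1,\dots,\theta_k\in\Theta$, where $2\le k\le e^{t/4}$. Define
$$\mathcal G=\Big\{g:\ \max_j\langle\theta_j,\varphi(g)\rangle\ge3t,\quad\max_j|\langle\theta_j,\varphi(g)\rangle|\le b\Big\}.$$

**Lemma A.4.** *Suppose that:*

- *(i) $\mathbb Ee^{\langle\theta,\varphi(g)\rangle}\le e^t$ whenever $|\theta|\le8a$;*
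- *(ii) $\Pr(g\notin\mathcal G)\le e^{-t}$, over $g$ and the secret;*
- *(iii) $\Pr(\max_j|\langle\theta_j,y\rangle|>a|y|)\le e^{-t}$ for every fixed $y\in\mathbb R^D$.*

*Then there are a random family, with uniform base measure on a finite set, and a $k$-component mixture with $B=2b$, on which every modular estimator of query cost at most $e^{t/2}$ has average error $1-O(e^{-t/4})$. Membership queries are allowed.*

*Proof.* **Step 1: Constructing the family.** Define a measure $\nu$ on three disjoint sets.

| Part | Points | Statistic $T$ | Mass of each point |
|---|---|---|---|
| Origin | one point | $0$ | $e^{-t}$ |
| Wall | $y\in\mathbb Z^D$ with $\lvert y\rvert\le R$ and $\max_j\lvert\langle\theta_j,y\rangle\rvert\le b$ | $y$ | $e^{-2b}$ |
| Cube | $g\in\mathcal G$ | $\varphi(g)$ | $2^{-d}/\sum_je^{\langle\theta_j,\varphi(g)\rangle}$ |

Use its normalization as the base measure. Let $p$ be the normalization of $\sum_je^{\langle\theta_j,T\rangle}\nu$. This is a mixture of the $P_{\theta_j}$. Since $|\langle\theta_j,T\rangle|\le b$ on the support, we may take $B=2b$.

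The measure $\sum_je^{\langle\theta_j,T\rangle}\nu$ gives mass exactly $2^{-d}$ to each point of $\mathcal G$. It gives mass $ke^{-t}$ to the origin and at most $k(2R+1)^De^{-b}\le ke^{-t}$ to the wall. By (3) and (ii),
$$\mathbb E\,\mathrm{TV}\big(p,\mathrm{Unif}\{\pm1\}^d\big)\le(2k+1)e^{-t}. \tag{8}$$

**Step 2: The oracle hides the cube.** Let $\nu_0$ consist of the origin and *all* lattice points with $|y|\le R$, with the masses above. It does not depend on the secret. Write $Z_0(\theta)=\int e^{\langle\theta,T\rangle}d\nu_0$, and let $P^0_\theta$ be the corresponding tilted law. Let $H(\theta)$ be the mass of the cube under $e^{\langle\theta,T\rangle}\nu$. We claim that
$$H(\theta)\le e^{-t}Z_0(\theta)\qquad\text{for every }\theta. \tag{9}$$

By the definition of $\mathcal G$, we have $H(\theta)\le e^{-3t}\,\mathbb Ee^{\langle\theta,\varphi(g)\rangle}$. If $|\theta|\le8a$, this is at most $e^{-2t}$ by (i), and the mass of the origin proves (9).

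Otherwise, let $y$ be a lattice point nearest to $(R/4+3\sqrt D)\theta/|\theta|$. Then $|y|\le R$ and $\langle\theta,y\rangle\ge2b+2\sqrt D|\theta|$. This one point contributes at least $e^{2\sqrt D|\theta|}\ge e^{3t}H(\theta)$ to $Z_0(\theta)$, which proves (9).

A point of $\nu_0$ that is missing from the wall satisfies $\max_j|\langle\theta_j,y\rangle|>b\ge a|y|$. By (3), (9), and (iii), every fixed $\theta$ therefore has
$$\mathbb E\,\mathrm{TV}(P_\theta,P^0_\theta)\le2e^{-t}. \tag{10}$$

**Step 3: Adding tags.** All positive masses of $\nu$ lie in $[e^{-2b},1]$. Put $K=\lceil e^{2b+2t}\rceil$ and $L=K\lceil e^{2t}\rceil$. For each point $\omega$, independently choose a uniformly random set $S_\omega\subseteq[L]$ of size $\lceil K\nu(\omega)\rceil$. Replace the base measure by the uniform law on
$$\Omega=\{(\omega,\sigma):\sigma\in S_\omega\},$$
and let $T$ ignore the tag $\sigma$. Define $p$ as before. Rounding changes masses by factors in $[1,1+e^{-2t}]$. It therefore changes the $\omega$-marginals of $p$ and of each $P_\theta$ by at most $e^{-2t}$ in total variation.

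**Step 4: Simulating without the secret.** Run the estimator and then its generator. Treat the final output as one additional membership query. Compare this with an ideal experiment in which:

- an observation is a uniform cube point with a uniform tag;
- an oracle call returns a draw from $P^0_\theta$ with a uniform tag;
- a membership query succeeds exactly when its pair was returned earlier.

Let $q\le e^{t/2}$ be the query cost. Given the secret and the real history, each $S_\omega$ is uniform among sets of its size consistent with that history. A pair not previously seen therefore belongs to $\Omega$ with probability at most $K/(L-q)\le2e^{-2t}$. Every nonempty $S_\omega$ has at least $e^{2t}$ elements, so the tag of a new draw is within total variation $2qe^{-2t}$ of uniform.

Couple the experiments until their first disagreement. Queries in the ideal experiment are independent of the secret, so (8) and (10) apply to each of them. Summing over requests, the probability of any disagreement is $O(qke^{-t})=O(e^{-t/4})$.

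Let $U$ be the set of pairs in $\Omega$ that lie over the cube and were not returned during training. The ideal oracle never returns a cube point. Thus, when the experiments agree, the generator's output lies outside $U$, and $\mathbb E\hat p(U)=O(e^{-t/4})$.

Each pair has $p$-mass at most $e^{-2t}$, so (8) gives $\mathbb Ep(U)=1-O(e^{-t/4})$. The lemma follows. $\square$

*Proof of Theorem 3.1.* We verify the hypotheses of Lemma A.4 in both cases. Some realization of the random family then has at least the average error.

**Many components.** Let $c_1>0$ be a sufficiently small absolute constant, and set
$$m=\lceil c_1\log k\rceil,\qquad t=\lfloor\sqrt{Dm}/200\rfloor,\qquad k'=11^mt .$$
For large $D$, the assumption $k\ge D$ gives $k'\le k$. The assumption $k\le2^D$ gives $m\le2c_1D$, and hence $k'\le e^{t/4}$. We use $k'$ components. Take $d=D$, $\varphi(g)=g$, and $a=\sqrt{t/32}$. Let $\theta_j=v_j/20$ for independent uniform $v_j\in\{\pm1\}^D$.

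Condition (i) follows from $\mathbb Ee^{\langle\theta,g\rangle}\le e^{|\theta|^2/2}$. Hoeffding's inequality bounds the probability in (iii) by $2k'e^{-200a^2}\le2k'e^{-6t}\le e^{-t}$.

For (ii), fix $g$ and divide the coordinates into $m$ blocks, each of size at least $D/(2m)$. By Paley–Zygmund and symmetry, a sum of $n$ independent signs is at least $\sqrt n/2$ with probability at least $3/32>1/11$. Applying this in every block,
$$\Pr\big(\langle v_j,g\rangle\ge\sqrt{Dm}/3\big)\ge11^{-m}.$$
On this event $\langle\theta_j,g\rangle\ge3t$. The probability that it fails for all $j$ is at most $(1-11^{-m})^{k'}\le e^{-t}$. The bound $|\langle\theta_j,g\rangle|\le b$ always holds.

**Two components.** Let $d$ be maximal with $d+\binom d2\le D$, and pad vectors with zeros. For uniform $v\in\{\pm1\}^d$, define
$$\varphi(g)=\big(\sqrt t\,g,\ (g_ig_l)_{i<l}\big),\qquad\theta_\pm=\Big(\pm\frac{6t}{\sqrt d}\,v,\ -\frac{6t}{d}(v_iv_l)_{i<l}\Big). \tag{11}$$
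Take $a=1/96$ and $t=\lfloor c_2d^{1/3}\rfloor$, with $c_2$ sufficiently small. Writing $z=\langle v,g\rangle/\sqrt d$, we have
$$\langle\theta_\pm,\varphi(g)\rangle=3t(1-z^2)\pm6t^{3/2}z .$$
The larger of these two values is $3t+3t|z|(2\sqrt t-|z|)$. When $|z|\le2\sqrt t$, both have magnitude at most $27t^2\le b$. Thus $\mathcal G=\{|z|\le2\sqrt t\}$, and Hoeffding's inequality gives (ii) for every $v$.

For a multilinear quadratic form $Q$ in independent signs, Bonami's inequality gives $\|Q\|_j\le j\|Q\|_2$ for all integers $j\ge1$ (O'Donnell, 2014, Theorem 9.21). Expanding the exponential,
$$\mathbb E\exp\big(|Q|/(6\|Q\|_2)\big)\le\sum_{j\ge0}(e/6)^j\le2. \tag{12}$$
For $|\theta|\le1/12$, Cauchy–Schwarz applied to the linear and quadratic parts gives $\mathbb Ee^{\langle\theta,\varphi(g)\rangle}\le\sqrt2\,e^{t/144}\le e^t$. This is (i).

By Hoeffding's inequality and (12), the probability in (iii) is at most
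$$2\exp\big(-a^2d/(288t^2)\big)+2\exp\big(-ad/(72t)\big)\le e^{-t}.$$

Finally, negate $g$ on the cube and negate the first $d$ coordinates on the wall. This preserves $\nu$ and exchanges the two tilts. Their normalizing constants are equal, so the mixture weights are equal. $\square$

### A.4 Proof of Theorem 3.2

We use two published facts.

- **Cryptography** (Goldreich, 2001, Chapters 2–3). If injective one-way functions exist, then there is an injective one-way function $\mathsf F$ with a hard-core bit, and pseudorandom functions exist.
- **List decoding** (Guruswami and Sudan, 2000). For every $n$ and $\delta>0$, there is a code $\mathsf{Enc}:\{0,1\}^n\to\{\pm1\}^d$ with $n\le d\le\mathrm{poly}(n/\delta)$. Encoding takes time $\mathrm{poly}(n/\delta)$, as does listing all $\omega$ with $\langle\mathsf{Enc}(\omega),w\rangle\ge\delta d$ for a given $w\in\{\pm1\}^d$.

The idea is that whenever the secret matters to the sampler, the sampler can decode it.

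**Step 1: Constructing the family.** Draw $\omega_1,\dots,\omega_t$ uniformly from $\{0,1\}^t$, and let $\mathsf{pk}=(\mathsf F(\omega_i))_{i\le t}$. This determines $\omega=(\omega_i)_{i\le t}$ uniquely. Use the $t$ hard-core bits as the key of a pseudorandom function $\mathsf{tag}$ with $t$-bit outputs.

Set $a=1/(768t)$ and $\zeta=a/(12t)$. Use the code with $n=t^2$ and $\delta=\zeta^2/4$, and let $v=\mathsf{Enc}(\omega)$ and $D=d+\binom d2$. Define $\varphi$ and $\theta_\pm$ by (11). Define $\nu$ and $p$ as in Step 1 of Lemma A.4, attaching $\mathsf{tag}(g)$ to each cube point $g$.

Conditions (i) and (ii) hold for every $v$, so (8) and (9) hold for every $\omega$. The weights are equal by the same symmetry.

**Step 2: The mixture is hard to learn.** By (8), $p$ is within total variation $5e^{-t}$ of the law of $(g,\mathsf{tag}(g))$ for uniform $g$. A generator within $1/2$ of $p$ must therefore, with probability at least $1/3$, produce a correctly tagged cube point outside the polynomial-size training sample.

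By a hybrid argument over the hard-core bits, the key is computationally indistinguishable from a uniform key independent of $\mathsf{pk}$. We may thus replace $\mathsf{tag}$ by a random function, changing the probability of such a forgery negligibly. For a random function that probability is at most $2^{-t}$. This proves the second assertion.

**Step 3: A missing wall point reveals the secret.** Suppose $y=(y',y'')$ belongs to $\nu_0$ but not to the wall. Then $|\langle\theta_\pm,y\rangle|>a|y|$ for one choice of sign. Let $Y$ be the symmetric matrix with zero diagonal and off-diagonal entries $y''_{il}/2$. By (11),
$$|\langle v,y'\rangle|>\zeta\sqrt d\,|y|\qquad\text{or}\qquad|v^\top Yv|>\zeta d\,|y| .$$
In the second case $|Yv|>\zeta\sqrt d\,\|Y\|_F$. In either case, some vector $w$ among $\pm y'$ and the signed rows of $Y$ satisfies $\langle v,w\rangle>\zeta\sqrt d\,|w|$.

Normalize so that $|w|=\sqrt d$. Clipping its entries to $[-2/\zeta,2/\zeta]$ changes the inner product by at most $\zeta d/2$. Rescaling gives $w'\in[-1,1]^d$ with $\langle v,w'\rangle>\delta d$.

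Now $w'$ is the average of the vectors $(\mathrm{sign}(w'_i-\xi))_i$ over uniform $\xi\in[-1,1]$. One of these at most $d+1$ vectors has inner product greater than $\delta d$ with $v$. List decoding all of them, for every choice of $w$, and checking the candidates against $\mathsf{pk}$ recovers $\omega$ in polynomial time.

**Step 4: Sampling with the secret.** Given $v$, wall membership depends only on the integers
$$|y|^2,\qquad\langle v,y'\rangle,\qquad\sum_{i<l}v_iv_ly''_{il}.$$
Each is a polynomially bounded sum over coordinates. Dynamic programming therefore computes the mass of the tilted wall and samples from it. The same method samples from $P^0_\theta$ without knowing $v$. Polynomially many bits of precision make all rounding errors $O(e^{-t})$.

Write $\theta=\theta^\parallel+\theta^\perp$, where $\theta^\parallel$ is the orthogonal projection onto the span of $\theta_+$ and $\theta_-$.

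If $|\theta^\perp|>8a$, take a lattice point $y$ nearest to
$$\frac R4\frac{\theta^\perp}{|\theta^\perp|}+3\sqrt D\,\frac{\theta}{|\theta|}.$$
Since $|\theta_\pm|\le8t$ and $t\le\sqrt D$, we have $|\langle\theta_\pm,y\rangle|\le32t\sqrt D\le b$. Also $|y|\le R$, so $y$ lies in the wall. Moreover, $\langle\theta,y\rangle\ge2b+2\sqrt D|\theta|$. As in the proof of (9), the cube has $P_\theta$-probability at most $e^{-3t}$, and we omit it.

If $|\theta^\perp|\le8a=1/(96t)$, put $\Delta=\langle\theta^\perp,\varphi(g)\rangle$. The moment bound at radius $1/12$ gives $\mathbb Ee^{8t|\Delta|}\le2e^t$. The standard lower bound on binomial coefficients shows that each attainable value of $z$ in $\mathcal G$ has probability at least $e^{-z^2}/(d+1)\ge e^{-4t}/(d+1)$. For every such value and large $t$,
$$\mathbb E\big[e^{|\Delta|}\mathbf 1\{|\Delta|>1\}\mid z\big]\le2e(d+1)e^{-3t}\le e^{-t}. \tag{13}$$

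Use rejection sampling, with proposal equal to the true tilted measure on the origin and wall, and to $e^{1+\langle\theta^\parallel,\varphi(g)\rangle}\nu(g)$ on the cube. The cube weights depend only on $z$, so the proposal can be normalized and sampled in polynomial time. Accept a cube point with probability $\min\{1,e^{\Delta-1}\}$, and accept all other points. By (13), the acceptance probability is bounded below by a constant and the accepted law is within $O(e^{-t})$ of $P_\theta$. Thus $O(t)$ trials suffice. Tags are computed from $\omega$.

**Step 5: Sampling from $\mathsf{pk}$ alone.** Draw a point from $P^0_\theta$ and run the decoder of Step 3. If it recovers $\omega$ and the point is missing from the wall, discard the point and use Step 4. Otherwise return the point.

Let $Z_1$ be the tilted mass of the origin and the true wall. We return the first draw with probability $Z_1/Z_0(\theta)$. Its conditional law is then at total variation distance $H(\theta)/(Z_1+H(\theta))$ from $P_\theta$. By (9), the total error is at most
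$$\frac{Z_1}{Z_0(\theta)}\cdot\frac{H(\theta)}{Z_1+H(\theta)}+O(e^{-t})=O(e^{-t}).$$
This holds for every $\theta\in\Theta$, which proves the first assertion. $\square$
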